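# The Limits of Offline Strengthening for Optimal Transmission Switching in Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the fixed lines of a power network form a connected spanning subgraph, the big-$M$ constants of the optimal transmission switching (OTS) problem can be computed by shortest paths before the demand is known. This paper asks how much stronger any such offline method can be, even with unlimited computation. It is shown that the worst-case factor is $\Theta(c+\log s)$. Here $s$ is the largest ratio of a big-$M$ constant to a line rating, and $c$ is the dominated $\ell_1$ distortion of the fixed subgraph. For $n_b$ buses, this gives $\Theta(\log n_b+\log s)$ in general and $\Theta(\sqrt{\log\log n_b}+\log s)$ for a fixed spanning tree. A limit on the number of open lines makes the dependence on $s$ linear. Without such a limit and for polynomially bounded $s$, it is proven that no linear formulation of polynomial size has a better worst-case order than the shortest-path formulation. Finally, a semidefinite strengthening is presented that is within a constant factor of the best offline formulation when the fixed lines form a tree and $s$ is bounded.

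## I. Introduction

Power flows obey Kirchhoff's voltage law, so opening a transmission line can lower the cost of dispatch. Fisher *et al.* [1] modeled the choice of lines as a mixed-integer program, now known as the optimal transmission switching (OTS) problem. The problem is NP-hard [2], [3]. An operator solves it repeatedly on the same network with changing demands, which makes it attractive to strengthen the formulation once, offline.

Fattahi, Lavaei and Atamtürk [4] proposed such a step. They proved that the smallest valid big-$M$ constants are hard to approximate. They also showed that shortest paths give effective constants when the fixed lines form a connected spanning subgraph. A similar bound had been used in expansion planning [5].

Other demand-independent methods include the cycle inequalities of Kocuk *et al.* [3] and the path-based inequalities of [6], [7]. The inequalities in [3] and [7] describe convex hulls of relaxations defined on a single cycle. A separate line of work uses the demand, through node-based cuts [8] or optimization-based bound tightening [9]. To our knowledge, no offline formulation has an approximation guarantee relative to the best one for a whole network. The closest results in spirit compare the McCormick relaxation of a bilinear function with its convex hull [10], [11].

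In this work, the worst-case gap between the shortest-path formulation and the best offline formulation is determined up to an absolute constant for every fixed subgraph, with and without a switching budget. The gap is governed by a metric invariant of Matoušek and Rabinovich [12]. It is then shown that polynomial-size linear formulations cannot improve its worst-case logarithmic order. For bounded $s$, a semidefinite formulation is given whose worst-case gap is of smaller order than that of all the cycle and path inequalities combined. These are worst-case results, and no numerical study is reported.

## II. Problem Formulation

Consider a network with $n_b$ buses and a set $\mathcal L$ of arbitrarily directed lines, possibly parallel. The lines in $\mathcal S\subseteq\mathcal L$ are *flexible*. The others are *fixed* and form a connected spanning subgraph $G_{\mathcal I}$. A line $e=(i,j)$ has susceptance $B_e>0$, rating $f_e^{\max}>0$ and flow $f_e$. Let $\theta$ be the vector of voltage angles, normalized by $\theta_1=0$, and define
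$$
w_e=f_e^{\max}/B_e,\qquad \varphi_e=f_e/B_e,\qquad \Delta_e\theta=\theta_i-\theta_j .
$$
We call $w_e$ the weight of $e$ and refer to $\varphi$ as the flow vector.

The OTS minimizes a generation cost subject to generator limits, the power balance equations, and the network constraints
$$
\varphi_e=\Delta_e\theta,\quad |\varphi_e|\le w_e,\qquad e\in\mathcal L\setminus\mathcal S, \tag{1a}
$$
$$
\varphi_e=x_e\Delta_e\theta,\quad |\varphi_e|\le w_e,\quad x_e\in\{0,1\},\qquad e\in\mathcal S, \tag{1b}
$$
$$
\sum_{e\in\mathcal S}(1-x_e)\le k, \tag{1c}
$$
where

- (1a) gives the DC flow law and the rating of each fixed line;
- (1b) imposes the same conditions on a closed flexible line and zero flow on an open one;
- (1c) is an optional *switching budget*, with $k$ a positive integer.

Let $\mathcal X$ be the set of points $(\theta,\varphi,x)$ satisfying (1). The budget is absent unless stated otherwise.

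For a line or a pair of buses $e=(i,j)$, let $D_e=D(i,j)$ be the distance from $i$ to $j$ in $G_{\mathcal I}$ under the weights $w$. The *shortest-path formulation* of [4] takes $M_e=B_eD_e$. Its continuous relaxation $\mathcal R$ is obtained by replacing (1b) with
$$
|\varphi_e|\le w_ex_e,\qquad |\Delta_e\theta-\varphi_e|\le D_e(1-x_e),\qquad 0\le x_e\le1. \tag{2}
$$

Replacing the weight of a flexible line by $\min\{w_e,D_e\}$ does not change $\mathcal X$, so it is assumed that $w_e\le D_e$ on $\mathcal S$. The *stretch* of the network is
$$
\max_{e\in\mathcal S}\frac{D_e}{w_e}=\max_{e\in\mathcal S}\frac{M_e}{f_e^{\max}} .
$$
Throughout, $s\ge1$ is an upper bound on the stretch. All proofs are given in the Appendix.

## III. Offline Relaxations of OTS

The demand enters the OTS only through the balance equations. Every point of $\mathcal X$ is therefore feasible for some vector of net demands, allowing entries of either sign. A relaxation that is valid for all demands must contain $\mathcal X$.

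**Definition 1.** An *offline relaxation* is a convex set $\mathcal P\supseteq\mathcal X$. The strongest one is $\mathcal H=\operatorname{conv}\mathcal X$. With $\mathcal P_\varphi$ denoting the projection onto the flows, the *gap* of $\mathcal P$ is
$$
\gamma(\mathcal P)=\inf\{\gamma\ge1:\ \mathcal P_\varphi\subseteq\gamma\,\mathcal H_\varphi\}.
$$

**Remark 1.** If $\mathcal P$ accepts a vector of bus injections, then every offline relaxation accepts that vector divided by $\gamma(\mathcal P)$. Likewise, no offline relaxation gives a higher bound on the cost than $\mathcal R$ gives after all ratings are divided by $\gamma(\mathcal R)$.

The question studied in this paper is how large $\gamma(\mathcal R)$ can be, and whether a tractable relaxation can do better. No single constant $D(i,j)$ in (2) can be reduced offline, since it is attained by opening all flexible lines and taking $\theta=D(\cdot,j)-D(1,j)$. However, the constants need not be attainable simultaneously.

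**Example 1.** Let $G_{\mathcal I}$ be a star with three leaves and unit weights. Join the leaves by a directed triangle of flexible lines with $w_e=D_e=2$. On $\mathcal X$, the total flow around the triangle is at most the difference between the largest and smallest leaf angles, which is at most 2. Yet $\mathcal R$ contains the point with $\theta=0$ and with $x_e=1/2$, $\varphi_e=1$ on all three lines. Hence $\gamma(\mathcal R)\ge3/2$.

Call $\theta$ *admissible* if $|\Delta_e\theta|\le w_e$ on every fixed line. Equivalently, $|\Delta_e\theta|\le D_e$ for every pair of buses. Define
$$
T_w(z)=|z|\,\mathbf 1\{|z|\le w\},
$$
which is the largest flow that a flexible line of weight $w$ can carry at angle difference $z$. The next lemma reduces upper bounds on the gap to the construction of random angles.

**Lemma 1.** *Let $(\theta,\varphi,x)\in\mathcal R$ and $\kappa>0$. Suppose that a random admissible vector $\Theta$ satisfies $\mathbb E\,T_{w_e}(\Delta_e\Theta)\ge|\varphi_e|/\kappa$ for every $e\in\mathcal S$. Then $\varphi\in(1+2\kappa)\mathcal H_\varphi$.*

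## IV. Strength of the Shortest-Path Formulation

**Definition 2.** For a set $O$ of bus pairs, let $c(O)\ge1$ be the least number for which some random admissible $\Theta$ satisfies
$$
\mathbb E|\Delta_e\Theta|\ge D_e/c(O)\qquad\text{for all }e\in O .
$$
Write $c$ for its value on the set of all pairs, and put $c_k=\max_{|O|\le k}c(O)$.

The number $c$ is the *dominated $\ell_1$ distortion* of the metric $D$, introduced in [12]. It depends only on the fixed lines.

**Theorem 1.** *Fix the weighted graph $G_{\mathcal I}$ and $s\ge1$. Let $\Gamma$ be the supremum of $\gamma(\mathcal R)$ over all sets of flexible lines with stretch at most $s$. Then*
$$
\max\Big\{\frac c2,\ \frac{\log_2s}{4}\Big\}\le\Gamma\le1+16c+32\ln(2s).
$$
*The lower bound still holds after adding to $\mathcal R$ all cycle inequalities of [3] and all linear inequalities in $(\theta,x)$ that are valid for $\mathcal X$.*

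The second family includes the valid path-based inequalities of [6], [7].

By Bourgain's theorem [13], [14], every metric on $t\ge2$ points has a random nonempty subset $A$ such that
$$
\mathbb E|D(i,A)-D(j,A)|\ge D(i,j)/O(\log t)\qquad\text{for all }i,j.
$$
After normalization, $D(\cdot,A)$ is admissible on the whole network. Applying the theorem to all buses, or to the endpoints of $k$ pairs, gives $c=O(\log n_b)$ and $c_k=O(\log 2k)$.

Conversely, $c$ is at least the $\ell_1$ distortion of $D$, which is $\Omega(\log n_b)$ for constant-degree expanders [14]. The worst-case gap on $n_b$ buses is therefore $\Theta(\log n_b+\log s)$.

The fixed lines often form a spanning tree, as in the experiments of [9]. Let $c_{\rm Euc}$ be the least number for which there are Euclidean vectors $y_i$ with $D(i,j)/c_{\rm Euc}\le\|y_i-y_j\|\le D(i,j)$ for all $i,j$.

**Theorem 2.** *If $G_{\mathcal I}$ is a tree, then $c_{\rm Euc}\le c\le156\,c_{\rm Euc}$. Consequently, the worst-case gap of $\mathcal R$ over networks with a fixed spanning tree is $\Theta(\sqrt{\log\log n_b}+\log s)$.*

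The inequality $c_{\rm Euc}\le c$ is known; see [12], [15]. The reverse inequality rests on a form of Grothendieck's theorem, stated as Lemma 3 in the Appendix.

The upper bound in Theorem 1 holds because many lines may be opened at once. Its proof uses the shortest paths only through $D_e/s\le w_e\le D_e$, and does not use the big-$M$ inequalities themselves. Under a switching budget these inequalities are needed, and the answer changes.

**Theorem 3.** *Fix $G_{\mathcal I}$, $s\ge1$ and a budget $k\ge1$. Let $\Gamma_k$ be the supremum of $\gamma(\mathcal R)$ over all sets of flexible lines with stretch at most $s$. Then*
$$
\tfrac12\,s\,c_k\le\Gamma_k\le s(1+2c_k).
$$

Thus the gap is $O(s\log2k)$ regardless of the size of the network. Expanders on about $\sqrt k$ buses show that this order is attained.

**Remark 2.** The lower bounds of Theorems 1 and 3 can also be observed in the bus injections. Move the tail of each flexible line $e$ to a new bus, joined to the old tail by a fixed line with unit susceptance and rating $\epsilon$. The injection at the new bus is within $\epsilon$ of $f_e$. The fractional points used in the proofs remain feasible with zero flow on the new lines. By compactness, the set of flexible-line flows allowed by $\mathcal X$ tends to the original one as $\epsilon\to0$, and the proofs test only those flows.

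## V. Stronger Offline Formulations

### A. Linear Formulations

Theorem 1 leaves open whether additional variables and inequalities could remove the logarithmic gap. Say that an offline relaxation has *size* at most $t$ if it is the projection of a polyhedron described by at most $t$ inequalities and any number of equations. No restriction is placed on the time needed to construct it.

**Theorem 4.** *For every sufficiently large integer $K$, there is a network with $n_b=2^{\Theta(K)}$ buses, no parallel lines, a star of fixed lines, and stretch at most $2^{K+1}\le n_b$ that has the following property. For every integer $d\ge1$, each offline relaxation of size at most $n_b^d$ has gap at least*
$$
\frac{K}{135\,d^2}=\Omega\Big(\frac{\log n_b}{d^2}\Big).
$$

On networks with polynomially bounded stretch, $\mathcal R$ has gap $O(\log n_b)$. Its worst-case gap on this class is thus optimal, up to a constant factor, among linear formulations of any fixed polynomial size. The statement needs no complexity assumption. Its proof adapts the entropy method of Chan, Lee, Raghavendra and Steurer [16].

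### B. A Semidefinite Formulation

The part of the gap caused by $c$ can be reduced by coupling the lines through a matrix variable. For a symmetric $n_b\times n_b$ matrix $W$ and $e=(i,j)$, write $W_e=W_{ii}+W_{jj}-2W_{ij}$. Let $\mathcal Q$ consist of the points of $\mathcal R$ for which some $W\succeq0$ satisfies
$$
W_e\le w_e^2,\qquad e\in\mathcal L\setminus\mathcal S, \tag{3a}
$$
$$
\frac{\varphi_e^2}{x_e}+\frac{(\Delta_e\theta-\varphi_e)^2}{1-x_e}\le W_e,\qquad e\in\mathcal S, \tag{3b}
$$
where $0/0=0$.

Constraint (3b) is a perspective constraint of the kind used in [17], and it is second-order cone representable. Every point of $\mathcal X$ satisfies (3) with $W=\theta\theta^\top$. Hence $\mathcal Q$ is an offline relaxation with a semidefinite description of polynomial size.

The fractional point of Example 1 is cut off. It would require $W_e\ge4$ on each side of the triangle, whereas the squared distances among three vectors of length at most 1 sum to at most 9.

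**Theorem 5.** *Every network satisfies $\gamma(\mathcal Q)=O(\sqrt{\log n_b}+\log s)$. If $G_{\mathcal I}$ is a tree, then $\gamma(\mathcal Q)\le1+624\ln(2s)$.*

For bounded stretch, the worst-case gap therefore drops from $\Theta(\log n_b)$ to $O(\sqrt{\log n_b})$. For trees it drops from $\Theta(\sqrt{\log\log n_b})$ to a constant.

## VI. Conclusion

This paper determines how far offline preprocessing can improve on the shortest-path formulation of the OTS in the worst case. The factor is $\Theta(c+\log s)$ without a switching budget and $\Theta(s\,c_k)$ with one. Without a budget, polynomial-size linear formulations cannot improve the logarithmic order on networks of polynomial stretch. A semidefinite formulation removes the dependence on the number of buses when the fixed lines form a tree.

The constants have not been optimized. All bounds are relative to the best offline relaxation, so they do not limit methods that use information about the demand.

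## Appendix

The admissible vectors form a compact convex set that is symmetric about the origin. A random admissible vector can be made symmetric by multiplying it by an independent random sign. This preserves every $|\Delta_e\Theta|$.

If $A$ is a symmetric random variable independent of $Y$, then
$$
\mathbb P\big(|Y+A|\ge|Y|\ \big|\ Y\big)\ge\tfrac12,\qquad \mathbb E\big[\,|Y+A|\ \big|\ Y\big]\ge\mathbb E|A|. \tag{4}
$$
These follow from $\max\{|y+a|,|y-a|\}\ge|y|$ and $|y+a|+|y-a|\ge2|a|$.

Put $L=\ln(2s)$. Let $U$ have density $1/(uL)$ on $[1/(2s),1]$, independently of all other variables.

**Lemma 2.** *If $|z|\le sw$, then $\mathbb E\,T_w(Uz)\ge\min\{|z|,w\}/(2L)$.*

*Proof.* Integration gives $\mathbb E\,T_w(Uz)=\big(\min\{|z|,w\}-|z|/(2s)\big)/L$. Moreover, $|z|/s\le\min\{|z|,w\}$. ∎

Lemma 2 applies to $z=\Delta_e\theta$ and $w=w_e$ whenever $\theta$ is admissible and $e\in\mathcal S$.

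### A. Proof of Lemma 1

Take $\Theta$ symmetric and use it as the angle vector. Leave a flexible line $e$ open unless $|\Delta_e\Theta|\le w_e$ and $\varphi_e\Delta_e\Theta>0$. When both conditions hold, close it with probability
$$
\frac{|\varphi_e|}{\kappa\,\mathbb E\,T_{w_e}(\Delta_e\Theta)}\le1 .
$$
This defines a random point of $\mathcal X$. By symmetry, its mean flow $\varphi^1\in\mathcal H_\varphi$ is zero on the fixed lines and equals $\varphi_e/(2\kappa)$ on each flexible line.

Let $\varphi^0\in\mathcal H_\varphi$ be the flow produced by the angles $\theta$ with all flexible lines open. Then $\varphi=\varphi^0+2\kappa\varphi^1\in(1+2\kappa)\mathcal H_\varphi$. ∎

### B. Proof of Theorem 1

*Upper bound.* Let $\Theta^1,\Theta^2,\dots$ be independent symmetric copies of a random vector attaining $c$. The vector
$$
Z=\sum_{j\ge1}2^{-j}\Theta^j
$$
is admissible. Fix $e\in\mathcal S$ and write $w=w_e$. Since $w\le D_e$, there is $j\ge1$ with $w/4<2^{-j}D_e\le w/2$.

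Split $\Delta_eZ=A+Y$, where $A=2^{-j}\Delta_e\Theta^j$. Then $A$ is symmetric and independent of $Y$, with $|A|\le w/2$ and $\mathbb E|A|\ge w/(4c)$. There are two cases.

1. Suppose $\mathbb P(|Y|\le w/2)\ge1/2$. On that event $|\Delta_eZ|\le w$, so (4) gives $\mathbb E\,T_w(\Delta_eZ)\ge w/(8c)$.
2. Otherwise, (4) gives $\mathbb P(|\Delta_eZ|\ge w/2)\ge1/4$. Lemma 2 then gives $\mathbb E\,T_w(U\Delta_eZ)\ge w/(16L)$.

Set $\kappa=8c+16L$. Let $\Theta$ equal $Z$ with probability $8c/\kappa$ and $UZ$ otherwise. This distribution does not depend on $e$, and in both cases $\mathbb E\,T_w(\Delta_e\Theta)\ge w/\kappa$. Since $|\varphi_e|\le w_e$ on $\mathcal R$, Lemma 1 proves the upper bound.

*Lower bound.* Because $w_e\le D_e$ on $\mathcal S$, the relaxation $\mathcal R$ contains the point
$$
\theta=0,\qquad x_e=\tfrac12,\quad \varphi_e=\tfrac12w_e\quad(e\in\mathcal S), \tag{5}
$$
with zero flow on the fixed lines. Suppose that its flow lies in $\gamma\mathcal H_\varphi$.

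First, join every pair of buses by a flexible line with $w_e=D_e$. Some random point of $\mathcal X$ has mean flow $D_e/(2\gamma)$ on each of these lines. Its angle vector $\Theta$ is admissible and satisfies $\mathbb E|\Delta_e\Theta|\ge D_e/(2\gamma)$. Hence $\gamma\ge c/2$.

Second, take instead $K=\lfloor\log_2s\rfloor+1$ parallel flexible lines between two buses at distance $D$, with weights $D,D/2,\dots,2^{1-K}D$. At angle difference $z$, only lines with $w_e\ge|z|$ can be closed. Summing a geometric series gives $\sum_{e\in\mathcal S}\varphi_e/w_e\le2$ on $\mathcal X$. At (5) this sum equals $K/2$, so $\gamma\ge K/4$.

*Additional inequalities.* The $(\theta,x)$ part of (5) is the average of those of two points of $\mathcal X$, namely zero angles with all lines closed and zero angles with all flexible lines open. It therefore satisfies every valid linear inequality in $(\theta,x)$.

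Now let $\mathcal C$ be a cycle, and let $\mathcal A\subseteq\mathcal C$ satisfy $\delta:=2w(\mathcal A)-w(\mathcal C)>0$. With $x_e=1$ on fixed lines and signs given by an orientation of $\mathcal C$, the cycle inequality [3, eq. (12)] reads
$$
\Big|\sum_{e\in\mathcal A}\pm\varphi_e\Big|\le\sum_{e\in\mathcal A}w_ex_e+\delta\Big(\sum_{e\in\mathcal C}(1-x_e)-1\Big).
$$
If $\mathcal C$ contains $t$ flexible lines, this holds at (5) provided that $w(\mathcal A\setminus\mathcal S)\ge\delta(1-t/2)$. The condition is immediate for $t\ge2$. For $t=0$ it follows from $\delta\le w(\mathcal A)$. If $e$ is the only flexible line, then $w(\mathcal C)\ge w_e+D_e\ge2w_e$, and so $\delta\le2w(\mathcal A\setminus\mathcal S)$. ∎

### C. Proof of Theorem 2

The following lemma is a version in probability of Grothendieck's theorem. Statements of this type go back to Maurey [18], and truncation is a standard way to prove Grothendieck's inequality [19]. A direct proof is included.

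**Lemma 3.** *Suppose that $G_{\mathcal I}$ is a tree. Let $g$ be a centered Gaussian angle vector, and let $\sigma_e$ be the standard deviation of $\Delta_eg$. If $\sigma_e\le w_e$ on every fixed line, then some random admissible $\Theta$ satisfies*
$$
\mathbb P\big(|\Delta_e\Theta|\ge\sigma_e/12\big)\ge1/13\qquad\text{for every pair of buses }e.
$$

*Proof.* We construct independent centered Gaussian vectors $g^0=g,g^1,\dots$ such that $\Delta_eg^j$ has standard deviation at most $10^{-j}w_e$ on every fixed line.

Given $g^j$, clip its difference across each fixed line $e$ to the interval $[-3\cdot10^{-j}w_e,\ 3\cdot10^{-j}w_e]$. Since $G_{\mathcal I}$ is a tree, the clipped differences define an angle vector $b^j$. Both $b^j$ and $r^j=g^j-b^j$ are symmetric. Let $g^{j+1}$ be a new independent centered Gaussian vector with the covariance of $r^j$. A standard normal variable $\xi$ satisfies
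$$
\mathbb E(|\xi|-3)_+^2\le\frac{2e^{-9/2}}{\sqrt{2\pi}}\int_0^\infty t^2e^{-3t}\,dt<\frac1{100},
$$
so $g^{j+1}$ has the required property.

Define
$$
\Theta=\frac16\sum_{j\ge0}5^jb^j .
$$
On a fixed line, $|\Delta_e\Theta|\le\frac12w_e\sum_{j\ge0}2^{-j}=w_e$. Thus $\Theta$ is admissible.

Fix a pair $e$ with $\sigma_e>0$, and let $\tau_j$ be the standard deviation of $\Delta_eg^j$. The triangle inequality gives $\tau_j\le10^{-j}D_e$. Hence there is a first index $j$ with $\tau_{j+1}\le\tau_j/5$, and for this index $\tau_j\ge5^{-j}\sigma_e$.

We have $\mathbb P(|\Delta_eg^j|\ge\tau_j)>0.317$, while Chebyshev's inequality gives $\mathbb P(|\Delta_er^j|\ge\tau_j/2)\le0.16$. Therefore, with probability more than $2/13$,
$$
\tfrac16\,5^j|\Delta_eb^j|\ge\tfrac1{12}\,5^j\tau_j\ge\sigma_e/12 .
$$
The sum of the other terms of $\Delta_e\Theta$ is symmetric and independent of this term. The claim follows from (4). ∎

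To prove Theorem 2, let $\Theta$ attain $c$. The map $i\mapsto\Theta_i\in L^2$ satisfies $D_e/c\le\|\Delta_e\Theta\|_2\le D_e$, so $c_{\rm Euc}\le c$.

Conversely, let $(y_i)$ attain $c_{\rm Euc}$, with $y_1=0$. Apply Lemma 3 to the inner products of the $y_i$ with a standard Gaussian vector. The resulting $\Theta$ has $\mathbb E|\Delta_e\Theta|\ge D_e/(156\,c_{\rm Euc})$ for every pair.

Every weighted tree on $n_b$ nodes has $c_{\rm Euc}=O(\sqrt{\log\log n_b})$ [20], and complete binary trees attain this order [21]. The last assertion now follows from Theorem 1. ∎

### D. Proof of Theorem 3

*Upper bound.* If $\theta$ is admissible, then $|\Delta_e\theta|/s\le w_e$ on every line. The angles $\theta/s$ are therefore compatible with every switching pattern that respects the budget.

Take $(\theta,\varphi,x)\in\mathcal R$. For $e\in\mathcal S$, put $y_e=1-x_e$ and $\eta_e=\Delta_e\theta-\varphi_e$, so that $|\eta_e|\le D_ey_e$. The polytope $\{y\in[0,1]^{\mathcal S}:\sum_e y_e\le k\}$ is integral. Hence there is a random set $O\subseteq\mathcal S$ with $|O|\le k$ and $\mathbb P(e\in O)=y_e$.

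Given $O$, draw a symmetric admissible $\Theta$ with $\mathbb E[\,|\Delta_e\Theta|\mid O]\ge D_e/c_k$ for all $e\in O$. Use the angles $\Theta/s$. Keep $e$ closed unless $e\in O$ and $\eta_e\Delta_e\Theta>0$. When both conditions hold, open it with probability
$$
\frac{|\eta_e|}{y_e\,c_k\,\mathbb E[\,|\Delta_e\Theta|\mid O]}\le1 .
$$
The mean flow $\varphi^1$ of this random point of $\mathcal X$ is zero on the fixed lines and equals $-\eta_e/(2sc_k)$ on each flexible line.

Let $\varphi^0$ be the flow produced by $\theta/s$ with all lines closed. Then
$$
\varphi=s\varphi^0+2sc_k\varphi^1\in s(1+2c_k)\mathcal H_\varphi .
$$

*Lower bound.* Choose a nonempty set $O$ of at most $k$ pairs with $c(O)=c_k$, and place a flexible line of weight $D_e$ on each pair. In parallel with each fixed line $e$, add $k+1$ flexible lines of weight $D_e/s$. At least one line in each such group is closed, so $s\theta$ is admissible at every point of $\mathcal X$.

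The relaxation $\mathcal R$ contains the point with $\theta=0$, all the parallel groups closed, and $x_e=1/2$, $\varphi_e=D_e/2$ on $O$. If its flow lies in $\gamma\mathcal H_\varphi$, then some random point of $\mathcal X$ satisfies $\mathbb E|\Delta_e(s\Theta)|\ge sD_e/(2\gamma)$ for all $e\in O$. Hence $c_k\le2\gamma/s$. ∎

### E. Proof of Theorem 4

Put $v=K^3$, $m=\binom v2$, $q=2^{K+1}$ and $N=q^{10}$.

*Step 1: Choice of weights.* We claim that there are weights $w_{uu'}\in\{2,4,\dots,2^K\}$, for $1\le u<u'\le v$, such that
$$
\sum_{u<u'}\frac{T_{w_{uu'}}(z_u-z_{u'})}{w_{uu'}}\le\frac{3m}K\qquad\text{for all }z\in\mathbb R^v. \tag{6}
$$

Choose the weights independently and uniformly. Given $z$, let $\omega_{uu'}$ be the least element of $\{2,4,\dots,2^K,\infty\}$ that is at least $|z_u-z_{u'}|$. The corresponding term of (6) is at most $\omega_{uu'}/w_{uu'}$ if $w_{uu'}\ge\omega_{uu'}$, and is zero otherwise.

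For a fixed pattern $\omega$, these bounds are independent, lie in $[0,1]$, and have mean at most $2/K$. By Hoeffding's inequality, their sum exceeds $3m/K$ with probability at most
$$
e^{-2m/K^2}=e^{-K(v-1)} .
$$
The pattern is determined by the signs of $2Km$ affine functions of $z\in\mathbb R^v$. There are thus at most $(4Km+1)^v=e^{O(v\log K)}$ patterns. A union bound proves the claim for large $K$.

*Step 2: The network.* Take bus 1 and $v$ blocks of $N$ further buses. Join bus 1 to every other bus by a fixed line of weight $q$. For $u<u'$, direct a flexible line of weight $w_{uu'}$ from each bus of block $u$ to each bus of block $u'$. Then $n_b=vN+1$ and the stretch is at most $q$.

Let $\mathcal P$ be an offline relaxation of size at most $n_b^d$ with finite gap $\gamma$. We may assume $d\le K$, since otherwise the claimed bound is below 1.

A *selection* $\pi$ consists of one bus from each block. Let $E_\pi$ be the set of the $m$ flexible lines among its buses, and put $\beta=3\gamma m/K$. By (6), the inequality
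$$
\sum_{e\in E_\pi}\varphi_e/w_e\le\beta \tag{7}
$$
is valid for $\mathcal P$.

*Step 3: Factorization.* Let $\Omega$ be the set of angle vectors with entries in $\{0,\dots,q-1\}$ and $\theta_1=0$. In the rest of this proof, $\mathbb E$ denotes the uniform average over $\Omega$.

Each $\theta\in\Omega$ gives a point of $\mathcal X$ in which a flexible line is closed exactly when $\Delta_e\theta=w_e$. The slack of (7) at this point is
$$
h_\pi(\theta)=\beta-\sum_{e\in E_\pi}\mathbf 1\{\Delta_e\theta=w_e\}\in[0,\beta].
$$

Following Yannakakis [22], lift each of these points to the polyhedron that projects onto $\mathcal P$. By Farkas' lemma, the slack of (7) on that polyhedron is a nonnegative combination of the constant 1 and the slacks of its inequalities. Thus
$$
h_\pi(\theta)=\sum_{r=1}^{\nu}a_r(\pi)\,b_r(\theta),\qquad a_r,b_r\ge0,\qquad \nu\le n_b^d+1\le N^{2d}. \tag{8}
$$
Discard any zero functions $b_r$ and rescale so that $\mathbb E\,b_r=1$. Then $\sum_ra_r(\pi)=\mathbb E\,h_\pi\le\beta$.

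Call $r$ *flat* if $\max b_r\le m\nu$. If $r$ is not flat, then $a_r(\pi)\le\beta/(m\nu)$, because $h_\pi\le\beta$.

*Step 4: A flat term affects few buses.* For a flexible line $e$, define
$$
\rho_e(\theta)=q\,\mathbf 1\{\Delta_e\theta\equiv w_e \!\!\pmod q\}.
$$
Averaging $\rho_e$ over the angle of either endpoint gives 1. We claim that each flat $r$ has a set $J_r$ of at most $\sqrt N$ buses such that
$$
\mathbb E[\rho_eb_r]\ge1-1/m\quad\text{unless both endpoints of $e$ lie in }J_r. \tag{9}
$$

Draw $\theta$ with density $b_r$. For a set $J$ of buses other than bus 1, let $F(J)=|J|\ln q-H(\theta_J)$, where $H$ is Shannon entropy. The function $F$ is nondecreasing, vanishes on the empty set, and is at most
$$
\mathbb E[b_r\ln b_r]\le\ln(m\nu)\le3d\ln N .
$$
Start from $J=\emptyset$. Add one or two buses at a time, as long as some such addition increases $F$ by more than $(qm)^{-2}$. The final set $J_r$ has at most $6dq^2m^2\ln N$ elements, which is at most $q^5=\sqrt N$ for large $K$.

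Let $I\ne\emptyset$ be the set of endpoints of $e$ outside $J_r$. The difference $F(J_r\cup I)-F(J_r)$ is the relative entropy of the law of $(\theta_{J_r},\theta_I)$ with respect to the law in which $\theta_I$ is resampled uniformly and independently. By Pinsker's inequality, these laws are within total variation distance $1/(qm)$. Under the second law $\rho_e$ has mean 1, and $0\le\rho_e\le q$. This proves (9).

*Step 5: A test function.* A uniformly random selection contains at least $5d$ buses of a given $J_r$ with probability at most $(|J_r|/N)^{5d}\le N^{-5d/2}$. Since $\nu\le N^{2d}$, some selection $\pi$ contains fewer than $5d$ buses of $J_r$ for every flat $r$. Fix this selection and let
$$
\Psi=\sum_{e\in E_\pi}(\rho_e-1)\ \ge\ -m .
$$

For flat $r$, at most $25d^2/2$ lines of $E_\pi$ have both endpoints in $J_r$. Hence (9) gives $\mathbb E[\Psi b_r]\ge-25d^2/2-1$. The terms of (8) that are not flat contribute at least $-\beta$ in total to $\mathbb E[\Psi h_\pi]$. Therefore
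$$
\mathbb E[\Psi h_\pi]\ge-\beta\,(25d^2/2+2)\ge-15d^2\beta. \tag{10}
$$

This expectation can also be computed directly. We have $\mathbb E\Psi=0$. For $e'\ne e$, averaging over an endpoint of $e$ that is not on $e'$ gives $\mathbb E[(\rho_e-1)\mathbf 1\{\Delta_{e'}\theta=w_{e'}\}]=0$. Since $w_e\le q/2$,
$$
\mathbb E\big[(\rho_e-1)\mathbf 1\{\Delta_e\theta=w_e\}\big]=(q-1)\,\frac{q-w_e}{q^2}\ge\frac13 .
$$
Thus $\mathbb E[\Psi h_\pi]\le-m/3$. Together with (10), this gives $m/3\le45d^2\gamma m/K$, that is, $\gamma\ge K/(135d^2)$. ∎

### F. Proof of Theorem 5

Take a point of $\mathcal Q$ and an associated matrix $W$. Draw a centered Gaussian vector with covariance $W$, and subtract its first coordinate from all coordinates to obtain $g$. Then $\Delta_eg$ has standard deviation $\sigma_e=\sqrt{W_e}$.

By (3a) and the triangle inequality, $\sigma_e\le D_e$ for every pair of buses. By (2) and (3b),
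$$
|\varphi_e|\le\min\{\sigma_e,w_e\},\qquad e\in\mathcal S .
$$

If $G_{\mathcal I}$ is a tree, take $\Theta$ from Lemma 3. Lemma 2 gives
$$
\mathbb E\,T_{w_e}(U\Delta_e\Theta)\ge\frac1{13}\cdot\frac{\min\{\sigma_e/12,\,w_e\}}{2L}\ge\frac{|\varphi_e|}{312L}.
$$
Lemma 1, applied to $U\Theta$, yields $\gamma(\mathcal Q)\le1+624L$.

For a general fixed subgraph we use standard Gaussian rounding; compare the bound $c=O(\sqrt{\log n_b})\,c_{\rm Euc}$ in [12]. Put $\lambda=\sqrt{2\ln(10n_b^2)}$. Let $Z=g/\lambda$ if this vector is admissible, and $Z=0$ otherwise. By a union bound over pairs, the second case has probability at most $n_b^2e^{-\lambda^2/2}=1/10$.

A standard normal variable has absolute value in $[1/2,1]$ with probability more than $0.29$. Hence, for each $e\in\mathcal S$,
$$
\mathbb P\Big(\frac{\sigma_e}{2\lambda}\le|\Delta_eZ|\le\frac{\sigma_e}\lambda\Big)\ge\frac16 .
$$
If $\sigma_e/\lambda\le w_e$, this gives $\mathbb E\,T_{w_e}(\Delta_eZ)\ge|\varphi_e|/(12\lambda)$. Otherwise, Lemma 2 gives $\mathbb E\,T_{w_e}(U\Delta_eZ)\ge|\varphi_e|/(24L)$.

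Set $\kappa=12\lambda+24L$, and choose $Z$ with probability $12\lambda/\kappa$ and $UZ$ otherwise. Lemma 1 yields $\gamma(\mathcal Q)\le1+24\lambda+48L$. ∎
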